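# Multi-Tubal Rank near a Tensor of Low Tucker Rank: Four Branches and Two Completion Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two Tucker ranks of a third order tensor are at most $r$, then its multi-tubal rank is at most $(r,r,r)$. We ask whether the converse holds near a generic $n\times n\times n$ tensor of Tucker rank $(r,r,r)$. For $r\ge3$ and $n\ge 2r^2-r-1$, it fails in exactly one way. The variety of multi-tubal rank at most $(r,r,r)$ has four components through such a tensor: the three expected ones, and one of Tucker rank $(r+1,r+1,r+1)$. Both hypotheses are sharp over the complex field. We then apply this description to the multi-tubal factorization model for tensor completion. When $r^2\gg\log n$, the completion becomes locally unique at $nr^2$ random entries, but alternating minimization converges linearly only from $3nr^2$ entries on. Both thresholds are asymptotically sharp. Between them, although no rank is overestimated, the Kurdyka–Łojasiewicz exponent is exactly $3/4$ and the error after $t$ iterations has order $t^{-1/2}$. In the same range, a regularization parameter $\lambda$ causes a bias of order $\lambda^{1/3}$.

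## 1. Introduction

A third order tensor has several useful ranks. The Tucker rank is the triple $(R_1,R_2,R_3)$ of ranks of its matricizations [2]. The tubal rank is the largest rank of a frontal slice after a discrete Fourier transform (DFT) along the third mode [3]. Yu, Zhang and Huang [1] took the tubal rank along every mode and called the triple $(r_1,r_2,r_3)$ the multi-tubal rank. The same triple appears in [4] as the N-tubal rank. It is shown in [1] that
$$r_u(\mathcal A)\le\min\{R_v(\mathcal A),R_w(\mathcal A)\},\qquad\{u,v,w\}=\{1,2,3\}.\tag{1}$$

To complete a tensor $\mathcal M$ from the entries in a set $\Omega$, they proposed the model
$$\min\ f_\lambda=\sum_{u=1}^3\Big(\frac{\alpha_u}2\|\mathcal X_u*_u\mathcal Y_u-\mathcal C\|_F^2+\frac\lambda2\big(\|\mathcal X_u\|_F^2+\|\mathcal Y_u\|_F^2\big)\Big)\quad\text{s.t.}\quad P_\Omega(\mathcal C-\mathcal M)=0,\tag{2}$$
where $*_u$ is the t-product along mode $u$. They solved it by an alternating method, MTRTC, and bounded its rate in terms of an unspecified Kurdyka–Łojasiewicz (KL) exponent. Their synthetic tests use factors of inner dimension $r$ and tensors
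$$\mathcal M=\mathcal G\times_1U_1\times_2U_2\times_3U_3,\qquad\mathcal G\in\mathbb R^{r\times r\times r},\quad U_u\in\mathbb R^{n\times r}.\tag{3}$$

By (1), any one Tucker rank of $\mathcal M$ can grow without raising the multi-tubal rank. Can two or three of them grow together? In other words, which tensors near $\mathcal M$ have multi-tubal rank $(r,r,r)$? We answer this for generic $\mathcal M$ under the standing assumption
$$r\ge3,\qquad n\ge2r^2-r-1.\tag{4}$$
If more than one Tucker rank grows, then all three grow by exactly one, and the tensor belongs to an explicit family (Theorem 2.1).

Thus $\mathcal M$ is a singular point where four branches meet. The directions allowed to first order form a space about three times as large as the largest branch. This produces three regimes for (2), summarized below (Theorems 3.1, 3.2 and 4.1). Here $\Omega$ is random with expected size $\gamma nr^2$, and $r^2\gg\log n$.

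| | $\gamma<1$ | $1<\gamma<3$ | $\gamma>3$ |
|---|---|---|---|
| completion locally unique | no | yes | yes |
| KL exponent of $f_0$ | | $3/4$ | $1/2$ |
| error of MTRTC for $\lambda=0$ | | order $t^{-1/2}$ | geometric decay |
| bias for small $\lambda>0$ | | order $\lambda^{1/3}$ | $O(\lambda)$ |

Recovery theory for the tubal rank in one mode was developed in [5, 6, 7]. That model has $nr(2n-r)$ parameters, far more than either threshold above. Degenerate local geometry of tubal factorizations was studied in [8], where it is caused by Fourier slices of rank below the inner dimension. Here every slice has rank exactly $r$, and the degeneracy comes from the interaction of the three modes. Varieties defined by rank conditions on slices also occur in algebraic statistics [9, 10, 11]. The decompositions known to us concern rank one or slices in two directions. We know of no earlier description of the four branches or of the middle regime.

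Several methods are borrowed. The middle regime is an analogue of second-order rigidity [12]. The passage from a KL exponent to a rate is standard [13], as is the invariant cone argument [14]. For random entries we follow the general strategy of [15, 16] for rigidity of random graphs, which was applied to the CP rank in [17].

All our results are local. For $n=100$, assumption (4) covers $3\le r\le7$, so it does not reach the ranks tested in [1].

Section 2 finds the four branches. Section 3 gives the convergence analysis, and Section 4 locates the two thresholds.

## 2. Multi-tubal rank near a tensor of low Tucker rank

We first fix notation. Let $[n]=\{1,\dots,n\}$, and let $u,v,w$ denote the three modes in some order. The rows $\varphi_1,\dots,\varphi_n$ of the DFT matrix $F_n$ are viewed as linear forms. The Fourier slice $\bar A_u^{(l)}$ is the contraction of $\mathcal A$ with $\varphi_l$ in mode $u$, and $r_u(\mathcal A)=\max_l\operatorname{rank}\bar A_u^{(l)}$. In a tensor product, each factor is placed in the mode to which it belongs.

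In this section tensors are complex. Put
$$\mathbb T_u=\{r_u\le r\},\quad\mathbb V=\mathbb T_1\cap\mathbb T_2\cap\mathbb T_3,\quad\mathbb S_u=\{R_v\le r,\ R_w\le r\},\quad\mathbb S_0=\mathbb S_1\cap\mathbb S_2\cap\mathbb S_3 .$$
Each $\mathbb S_u$ is irreducible, being polynomially parametrized, and lies in $\mathbb V$ by (1). We write
$$m=r^2-r,\qquad d_0=r^3+3r(n-r),\qquad d_1=nr^2+2r(n-r),\qquad d_2=3nr^2-2r^3 .$$
The tensor $\mathcal M$ in (3) is always *generic*: the tuple $(\mathcal G,U_1,U_2,U_3)$ lies outside a suitable proper algebraic set. Almost every real tuple is generic.

### 2.1 Local equations

Let $W_u$ be the column space of $U_u$, identified with $\mathbb C^r$, and choose a complement $E_u$ in $\mathbb C^n$. A tensor then has eight blocks $\mathcal A_{000},\dots,\mathcal A_{111}$, where $0$ refers to $W_u$ and $1$ to $E_u$. The only nonzero block of $\mathcal M$ is $\mathcal M_{000}=\mathcal G$.

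For $\xi\in W_u^*$, let $G_u(\xi)$ be the contraction of $\mathcal G$ with $\xi$. Choose a complement $N_u$ of $G_u(W_u^*)$ in $W_v\otimes W_w$. It has dimension $m$. The restriction $\xi_{u,l}$ of $\varphi_l$ to $W_u$ is the $l$th row of $F_nU_u$. By genericity every matrix $G_u(\xi_{u,l})$ is invertible.

For $p\in N_1$, $q\in N_2$ and $\xi\in W_3^*$, contraction gives vectors $p(\xi)\in W_2$ and $q(\xi)\in W_1$. Define $\nu_3(p,q)\in\mathbb C^n$ by
$$\varphi_l\big(\nu_3(p,q)\big)=p(\xi_{3,l})^T\,G_3(\xi_{3,l})^{-1}\,q(\xi_{3,l}),\qquad l\in[n],$$
and let $\mu_3(p,q)$ be its component in $E_3$. The bilinear maps $\nu_u$ and $\mu_u$ on $N_v\times N_w$ are defined in the same way for $u=1,2$.

**Lemma 2.1.** *If $p\in N_v$ and $q\in N_w$ are nonzero, then $\mu_u(p,q)\ne0$.*

**Proof.** Take $u=3$. We use the following fact [21, Proposition 18.10]: a general hyperplane section of an irreducible nondegenerate projective variety of dimension at least two is irreducible and spans the hyperplane.

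The set
$$Y=\{([\eta],[\xi])\in\mathbb P W_2^*\times\mathbb PW_3^*:\ G_3(\xi)\eta=0\}$$
is the section of a Segre variety of dimension $2r-2$ by $r$ general hyperplanes. Since $r\ge3$, the fact applies $r$ times. Hence $Y$ is irreducible of dimension $r-2$, and the bilinear forms vanishing on $Y$ are exactly those in $G_1(W_1^*)$. In particular, $p$ vanishes on a subset of $Y$ of dimension at most $r-3$.

The variety $Y$ projects onto the hypersurface $\det G_3(\xi)=0$, which also has dimension $r-2$. So this hypersurface is irreducible. At its general point, $G_3(\xi)$ has corank one and its kernel vector $\eta$ satisfies $p(\xi)^T\eta\ne0$. By symmetry, its left kernel vector $\eta'$ satisfies $\eta'^Tq(\xi)\ne0$. The adjugate of $G_3(\xi)$ is a nonzero multiple of $\eta\eta'^T$. Therefore, for every $z\in W_3$, the polynomial
$$p(\xi)^T\operatorname{adj}G_3(\xi)\,q(\xi)-\xi(z)\det G_3(\xi)\tag{5}$$
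is not identically zero.

Now $\mu_3(p,q)=0$ means that, for some $z$, this polynomial vanishes at $\xi_{3,1},\dots,\xi_{3,n}$. After normalizing $p$ and $q$, the triples $(p,q,z)$ form a family of dimension $2m-2+r$, which is less than $n$ by (4). For each triple, the vanishing has codimension $n$ in $(W_3^*)^n$. Thus a generic matrix $F_nU_3$ avoids it for all triples.

Finally, the condition does not depend on the chosen complements, since changing $p$ by an element of $G_1(W_1^*)$ only changes $z$, and likewise for $q$. The exceptional pairs $(\mathcal G,U_3)$ therefore form a constructible set, which we have shown is not dense. ∎

We next introduce coordinates. Extend linear maps $P_u:W_u\to E_u$ by zero on $E_u$. By the inverse function theorem, every tensor near $\mathcal M$ is uniquely of the form
$$\mathcal A=\mathcal A'\times_1(I+P_1)\times_2(I+P_2)\times_3(I+P_3),\tag{6}$$
where the $P_u$ are small and the blocks $x_1=\mathcal A'_{100}$, $x_2=\mathcal A'_{010}$, $x_3=\mathcal A'_{001}$ satisfy $x_u\in E_u\otimes N_u$. Indeed, the first order contribution of $P_u$ ranges bijectively over $E_u\otimes G_u(W_u^*)$. We obtain holomorphic coordinates
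$$s=(\mathcal A'_{000}-\mathcal G,P_1,P_2,P_3)\in\mathbb C^{d_0},\qquad x=(x_1,x_2,x_3),\qquad y=(\mathcal A'_{011},\mathcal A'_{101},\mathcal A'_{110},\mathcal A'_{111}).$$

The mode-$u$ slices of $\mathcal A'_{000}$ are independent and span a complement of $N_u$. Hence $R_u(\mathcal A)\ge r$, with equality exactly when all blocks of $\mathcal A'$ with $u$th index $1$ vanish. In particular, near $\mathcal M$ we have $\mathbb S_1=\{x_2=x_3=0,\ y=0\}$, which has dimension $d_0+(n-r)m=d_1$.

The slice $\bar A_3^{(l)}$ has the same rank as the contraction of $\mathcal A'$ with $\varphi_l(I+P_3)$. This rank is $r$ exactly when the Schur complement of the $W_1\otimes W_2$ block vanishes. Let $\Sigma_3\in E_1\otimes E_2\otimes\mathbb C^n$ be the tensor whose contractions with the forms $\varphi_l(I+P_3)$ are these Schur complements. Then $\mathbb T_3=\{\Sigma_3=0\}$ near $\mathcal M$, and
$$\Sigma_3=\mathcal A'_{110}+\mathcal A'_{111}-\nu_3(x_1,x_2)+O\big(|s||x|^2+|x|^3+|x||y|+|y|^2\big).\tag{7}$$
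Here $\nu_3$ acts on the factors $N_1,N_2$ of $x_1\otimes x_2$. The other modes give $\Sigma_1$ and $\Sigma_2$ in the same way.

So each $\mathbb T_u$ is smooth at $\mathcal M$, and their tangent spaces intersect in
$$\mathbb K=\mathbb K_1+\mathbb K_2+\mathbb K_3,\qquad\mathbb K_u=\mathbb C^n\otimes W_v\otimes W_w,\qquad\dim\mathbb K=d_2 .$$

The block $\mathcal A'_{111}$ occurs linearly in all three equations $\Sigma_u=0$, and each other block of $y$ occurs linearly in one. We solve for $y$ by the implicit function theorem, using one of the three equations for $\mathcal A'_{111}$. Then $\mathbb V$ is given near $\mathcal M$ by
$$y=y(s,x)=O(|x|^2),\qquad\Psi(s,x)=\psi(x)+O\big(|s||x|^2+|x|^3\big)=0,\tag{8}$$
where
$$\psi=(\Phi_1-\Phi_3,\ \Phi_2-\Phi_3),\qquad\Phi_u(x)=\mu_u(x_v,x_w)\in E_1\otimes E_2\otimes E_3 .$$

### 2.2 The four branches

We first solve the quadratic system $\psi=0$. For $p=(p_1,p_2,p_3)\in N_1\times N_2\times N_3$, define the trilinear map
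$$\sigma(p)=(\zeta_1\otimes p_1,\ \zeta_2\otimes p_2,\ \zeta_3\otimes p_3),\qquad\zeta_u=\mu_u(p_v,p_w).$$

**Lemma 2.2.** *The nonzero solutions of $\psi(x)=0$ are of two kinds.*

1. *Exactly one $x_u$ is nonzero. Then $\ker D\psi(x)=E_u\otimes N_u$.*
2. *$x=\sigma(p)$ with all $p_u\ne0$. Then $\ker D\psi(x)=\operatorname{im}D\sigma(p)$, of dimension $3m-2$.*

**Proof.** Both kinds are solutions. Conversely, view $x_u$ as a map $E_u^*\to N_u$, with image $I_u$ of dimension $k_u$. Suppose that $\psi(x)=0$ and $k_1,k_2\ge1$.

The mode-3 fibers of $\Phi_3$ span $\mu_3(I_1\otimes I_2)$. By Lemma 2.1, the projectivized kernel of $\mu_3$ on $I_1\otimes I_2$ misses the Segre variety, which has dimension $k_1+k_2-2$. Hence $R_3(\Phi_3)\ge k_1+k_2-1$. (This is the classical argument of Hopf.) On the other hand $\Phi_3=\Phi_1$, and $R_3(\Phi_1)\le k_3$. Thus
$$k_3\ge k_1+k_2-1\ge1 .$$
The two symmetric inequalities now hold as well. Adding all three gives $k_1=k_2=k_3=1$.

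Write $x_u=e_u\otimes p_u$. The equations become
$$\zeta_1\otimes e_2\otimes e_3=e_1\otimes\zeta_2\otimes e_3=e_1\otimes e_2\otimes\zeta_3\ne0 .$$
So $e_u=c\,\zeta_u$ with a common scalar $c$, and $x=\sigma(cp_1,p_2,p_3)$.

At $(x_1,0,0)$ the linearized equations are $\mu_3(x_1,\dot x_2)=0$ and $\mu_2(x_1,\dot x_3)=0$. By Lemma 2.1 they say that $\dot x_2=\dot x_3=0$.

At $\sigma(p)$, let $\dot x\in\ker D\psi$. Take $\eta\in E_1^*$ with $\eta(\zeta_1)=0$, and put $p'=\dot x_1(\eta)$. Contracting $D\Phi_3\dot x=D\Phi_2\dot x$ with $\eta$ gives
$$\zeta_2\otimes\mu_3(p',p_2)=\mu_2(p',p_3)\otimes\zeta_3 .$$
So $\mu_3(p',p_2)$ is a multiple of $\mu_3(p_1,p_2)$, and $p'\in\mathbb Cp_1$ by Lemma 2.1. Hence $\dot x_1\in\zeta_1\otimes N_1+E_1\otimes p_1$, and similarly in the other modes.

After subtracting an element of $\operatorname{im}D\sigma(p)$, we may assume that $\dot x_u=e'_u\otimes p_u$. The linearized equations then read
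$$e'_1\otimes\zeta_2\otimes\zeta_3=\zeta_1\otimes e'_2\otimes\zeta_3=\zeta_1\otimes\zeta_2\otimes e'_3 .$$
So $\dot x$ is a multiple of $\sigma(p)$, which lies in $\operatorname{im}D\sigma(p)$. Finally, $D\sigma(p)\dot p=0$ holds exactly when $\dot p_u=c_up_u$ with $c_1+c_2+c_3=0$. This gives the dimension. ∎

Solutions of the second kind extend to exact solutions.

**Lemma 2.3.** *There is a holomorphic algebraic map $(s,\varepsilon,p)\mapsto\mathcal A(s,\varepsilon,p)\in\mathbb V$, defined on a connected neighborhood of $\{0\}\times\{0\}\times\prod_u(N_u\setminus\{0\})$, whose values have all Tucker ranks at most $r+1$. Their first two coordinates are $s+O(\varepsilon)$ and $x=\varepsilon\,\omega(s,\varepsilon,p)$, where $\omega$ is holomorphic and $\omega(0,0,p)=\sigma(p)$.*

**Proof.** Let $s$ correspond to $\mathcal G',P_1,P_2,P_3$. Apply the three matrices $I+P_u$ to the tensor
$$\mathcal G'+\varepsilon\,(z_1\otimes p_1+z_2\otimes p_2+z_3\otimes p_3)+\varepsilon^2\,z_1\otimes z_2\otimes z_3,\tag{9}$$
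where $z_u\in\mathbb C^n$ is to be chosen. All its Tucker ranks are at most $r+1$.

Fix $l$. Let $\xi$ be the restriction of $\varphi_l(I+P_3)$ to $W_3$, and put $\tau=\varphi_l(I+P_3)z_3$. The corresponding slice of (9) is
$$[\,U_1,\ \varepsilon z_1\,]\begin{bmatrix}G'_3(\xi)+\varepsilon\tau p_3&p_2(\xi)\\ p_1(\xi)^T&\tau\end{bmatrix}[\,U_2,\ \varepsilon z_2\,]^T .$$
It has rank at most $r$ if
$$\tau=p_1(\xi)^T\big(G_3'(\xi)+\varepsilon\tau p_3\big)^{-1}p_2(\xi).$$
The implicit function theorem solves this scalar equation near $\varepsilon=0$. Doing so for every $l$ determines $z_3$, and $z_3=\nu_3(p_1,p_2)$ when $s=0$ and $\varepsilon=0$. The equation does not involve $z_1$ or $z_2$, so these can be chosen in the same way for the other modes.

At $\varepsilon=0$ the resulting tensor has coordinates $(s,0,0)$. At $s=0$ its $\varepsilon$-derivative there is $\sum_uz_u\otimes p_u$, whose $x$-part is $\sigma(p)$. ∎

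Let $\mathbb S_4\subset\mathbb V$ be the Zariski closure of the image of this map. It is irreducible because the domain is connected.

**Theorem 2.1.** *Exactly four irreducible components of $\mathbb V$ pass through $\mathcal M$. They are $\mathbb S_1,\mathbb S_2,\mathbb S_3$, of dimension $d_1$, and $\mathbb S_4$, of dimension $d_0+3m-2$. Every tensor in $\mathbb V$ close enough to $\mathcal M$ either has at least two Tucker ranks equal to $r$, or is one of the tensors of Lemma 2.3 and has Tucker rank $(r+1,r+1,r+1)$.*

**Proof.** Let $\mathcal A_k\to\mathcal M$ in $\mathbb V\setminus\mathbb S_0$. For the last assertion, it suffices to prove it along a subsequence. By (8), the $x$-coordinate of $\mathcal A_k$ is nonzero. Write it as $\varepsilon_k\omega_k$ with $|\omega_k|=1$, and assume that $\omega_k\to\omega^\star$.

The function
$$\tilde\Psi(s,\varepsilon,\omega)=\varepsilon^{-2}\Psi(s,\varepsilon\omega)$$
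is holomorphic, and $\tilde\Psi(0,0,\omega)=\psi(\omega)$. Hence $\psi(\omega^\star)=0$. Put $e=\dim\ker D\psi(\omega^\star)$, and choose a maximal set of components of $\tilde\Psi$ with independent $\omega$-differentials at $(0,0,\omega^\star)$. Near that point they define a manifold $\mathbb Y$ of dimension $d_0+1+e$, which contains every zero of $\tilde\Psi$.

Suppose that $\omega^\star$ is of the first kind, say in mode $1$. The linear space on which the second and third blocks of $\omega$ vanish consists of zeros of $\tilde\Psi$, since $\mathbb S_1\subset\mathbb V$. By Lemma 2.2 it has the dimension of $\mathbb Y$, so the two coincide locally. Thus $\mathcal A_k\in\mathbb S_1$ for large $k$.

Suppose that $\omega^\star=\sigma(p^\star)$. Lemma 2.3 gives a map
$$(s,\varepsilon,p)\mapsto\big(s+O(\varepsilon),\ \varepsilon,\ \omega(s,\varepsilon,p)\big)$$
into $\mathbb Y$. By Lemma 2.2 it has rank $d_0+1+e$ at $(0,0,p^\star)$, so its image contains a neighborhood of $(0,0,\omega^\star)$ in $\mathbb Y$. For large $k$, the tensor $\mathcal A_k$ therefore has the same $s$- and $x$-coordinates as some $\mathcal A(s,\varepsilon,p)$, and equals it by (8). All three blocks $x_u$ are nonzero, so all three Tucker ranks equal $r+1$.

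It follows that $\mathbb V=\mathbb S_1\cup\dots\cup\mathbb S_4$ near $\mathcal M$. None of these four varieties contains another. Indeed, $\mathbb S_u$ has points with $R_u=r^2>r+1$ for $u\le3$, while the general point of $\mathbb S_4$ has Tucker rank $(r+1,r+1,r+1)$.

For small fixed $\varepsilon\ne0$, the map $(s,p)\mapsto\mathcal A(s,\varepsilon,p)$ has rank at least $d_0+3m-2$ near $s=0$. On the other hand, $\mathcal A$ is unchanged when each $p_u$ is multiplied by a scalar $c_u$ near $1$ and $\varepsilon$ is divided by $c_1c_2c_3$. So the full map has rank at most $d_0+3m-2$. As the map is algebraic, this is the dimension of $\mathbb S_4$. ∎

**Remark 2.1.** Over $\mathbb C$, both parts of (4) are needed. If $r<n<2r^2-r-1$, then $\mu_3(p,q)=0$ imposes at most $2m-2$ equations on $\mathbb P^{m-1}\times\mathbb P^{m-1}$, so it has a solution. If $r=2$, the hypersurface $\det G_3=0$ consists of two points. Choose $p$ to annihilate the right kernel at one point and $q$ to annihilate the left kernel at the other. Then (5) vanishes identically for some $z$, and again $\mu_3(p,q)=0$. In both cases, for nonzero $e_u\in E_u$ and $\varepsilon\neq0$, the tensor
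$$\mathcal M+\varepsilon(e_1\otimes p+e_2\otimes q)+\varepsilon^2e_1\otimes e_2\otimes\nu_3(p,q)$$
lies in $\mathbb V$ and has Tucker rank $(r+1,r+1,r)$.

We also need a statement about tensors that are only close to each $\mathbb T_u$. In linearized coordinates $\mathbb K=\{y=0\}$. Let $\mathbb D\subset\mathbb K$ be the cone defined by $\psi(x)=0$. By Lemma 2.2, it is the union of four sets:

- for $u\le3$, a linear space $\mathbb D_u\supset\mathbb K_u$ of dimension $d_1$, the tangent space of $\mathbb S_u$;
- the set $\mathbb D_4=\{y=0,\ x\in\operatorname{im}\sigma\}$, of dimension $d_0+3m-2\le d_1$.

**Lemma 2.4.** *Let $\varepsilon_k\downarrow0$ and $\mathcal H_k\to\mathcal H$. If $\operatorname{dist}(\mathcal M+\varepsilon_k\mathcal H_k,\mathbb T_u)=o(\varepsilon_k^2)$ for all $u$, then $\mathcal H\in\mathbb D$.*

**Proof.** All coordinates are $O(\varepsilon_k)$, and $\Sigma_u=o(\varepsilon_k^2)$. By (7), $y=O(\varepsilon_k^2)$. Comparing the three $111$ blocks then gives $\psi(x)=o(\varepsilon_k^2)$. Divide by $\varepsilon_k^2$ and pass to the limit. ∎

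## 3. Tensor completion near the singular point

From now on $\mathcal M$ and the variables of (2) are real. We allow any linear map $L$ in place of $P_\Omega$. The factors have inner dimension $r$, the weights $\alpha_u$ are positive, and $\sum_u\alpha_u=1$. Let $\mathbb K_L$ be the space of real tensors in $\mathbb K\cap\ker L$.

**Definition 3.1.** The map $L$ is *regular* if $\mathbb K_L=\{0\}$. It is *degenerate* if $\mathbb K_L\ne\{0\}$ but $\mathbb K_L\cap\mathbb D=\{0\}$.

The *KL exponent* of $f_0$ at a zero is the least $\theta$ such that $f_0^\theta=O(\|\nabla f_0\|)$ nearby, the gradient being taken within the feasible set. The symbol $\asymp$ denotes equality up to positive constant factors. In this section these may depend on $\mathcal M$, $L$ and the weights.

### 3.1 The reduced model and the alternating method

Put $\mathcal Z_u=\mathcal X_u*_u\mathcal Y_u$, so that each mode-$u$ Fourier slice of $\mathcal Z_u$ is a product $XY$ of slices of the factors. Write $\mathbf Z=(\mathcal Z_1,\mathcal Z_2,\mathcal Z_3)$, with norm $|\mathbf Z|^2=\sum_u\alpha_u\|\mathcal Z_u\|_F^2$. Near $\mathbf Z^\star=(\mathcal M,\mathcal M,\mathcal M)$, the real points of $\mathbb T_1\times\mathbb T_2\times\mathbb T_3$ form an analytic manifold $\mathbb M$. The map from the factors to $\mathbb M$ is a submersion, since all slices have rank $r$.

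Let $\mathcal C(\mathbf Z)$ be the optimal feasible $\mathcal C$ for given $\mathbf Z$, and define
$$\rho=\mathbf Z-\big(\mathcal C(\mathbf Z),\mathcal C(\mathbf Z),\mathcal C(\mathbf Z)\big),\qquad g=\tfrac12|\rho|^2 .$$
Then $\rho$ is the residual of an orthogonal projection onto an affine space, and
$$f_0=g(\mathbf Z)+\tfrac12\|\mathcal C-\mathcal C(\mathbf Z)\|_F^2.\tag{10}$$

As a chart on $\mathbb M$, we use the orthogonal projection $z$ of $\mathbf Z-\mathbf Z^\star$ onto the tangent space at $\mathbf Z^\star$. The map $J=D\rho(0)$ has norm at most $1$, and $\ker J=\{(\mathcal H,\mathcal H,\mathcal H):\mathcal H\in\mathbb K_L\}$. Let $a$ be the orthogonal projection of $z$ onto $\ker J$, and $b$ that of $\rho(z)$ onto $\operatorname{im}J$. The pair $(a,b)$ is another analytic chart.

**Lemma 3.1.** *If $L$ is regular or degenerate, then near $z=0$,*
$$g\asymp|b|^2+|a|^4,\qquad|\nabla g|\asymp|b|+|a|^3,\qquad\nabla g(z)=J^Tb+O\big(|z||b|+|z|^3\big).$$

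**Proof.** The component of $\rho$ orthogonal to $\operatorname{im}J$ is $q(a)+O(|a|^3+|z||b|)$ for a homogeneous quadratic map $q$.

Suppose that $q(a)=0$ for some $a=(\mathcal H,\mathcal H,\mathcal H)\ne0$. Along the curve $(\varepsilon a,0)$ we have $\rho=O(\varepsilon^3)$. So $\mathcal C(\mathbf Z)=\mathcal M+\varepsilon\mathcal H+O(\varepsilon^2)$ is within $O(\varepsilon^3)$ of each $\mathbb T_u$. Lemma 2.4 gives $\mathcal H\in\mathbb D$, a contradiction. Hence $|q(a)|\asymp|a|^2$, which proves the first estimate.

Next,
$$\partial_bg=b+O(|z|^3),\qquad\partial_ag=\nabla\tfrac12|q|^2(a)+O\big(|a|^4+|z|^2|b|\big).$$
Euler's identity gives $|\nabla\tfrac12|q|^2(a)|\asymp|a|^3$, and the second estimate follows. The third follows from $\nabla g=D\rho^T\rho=J^Tb+O(|z||\rho|)$. ∎

For $\lambda=0$ and fixed ranks, one iteration of MTRTC sets $\mathcal C=\mathcal C(\mathbf Z)$ and then updates each Fourier slice by
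$$X^+=CY^*(YY^*)^{-1},\qquad Y^+=\big((X^+)^*X^+\big)^{-1}(X^+)^*C .$$

**Lemma 3.2.** *Near $z=0$ this iteration is an analytic map $z\mapsto z^+$, and*
$$z^+=z-\nabla g(z)+O\big(|z|\,|\nabla g(z)|\big).$$

**Proof.** Consider one slice $Z=XY$, and put $D=C-Z$. Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $Z$. Let $P'$ project onto the column space of $CQ=Z+DQ$. Then $Z^+=P'C$, which depends analytically on $\mathbf Z$ alone, and
$$Z^+-Z=DQ+P'D(I-Q).$$
The projection of $D$ onto the tangent space at $Z$ is $DQ+PD(I-Q)$. These projections form the negative Riemannian gradient of $g$. Since $P'-P=O(\|DQ\|_F)$ and $D=O(|z|)$, the relative error is $O(|z|)$. Passing to the chart adds a relative error of the same order. ∎

### 3.2 Convergence analysis

**Theorem 3.1.** *Let $L$ be regular or degenerate. Then $\mathcal M$ is isolated among the real tensors $\mathcal C\in\mathbb V$ with $L\mathcal C=L\mathcal M$. Moreover, the iterates $\mathcal C^t$ of MTRTC with $\lambda=0$ converge to $\mathcal M$ from every $\mathbf Z^0$ near $\mathbf Z^\star$.*

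1. *If $L$ is regular, the KL exponent of $f_0$ at every exact factorization of $\mathcal M$ is $1/2$, and the convergence is linear.*
2. *If $L$ is degenerate, this exponent is $3/4$. For almost every such $\mathbf Z^0$, we have $\|\mathcal C^t-\mathcal M\|_F\asymp t^{-1/2}$ as $t\to\infty$.*

**Proof.** Lemma 3.1 shows that $z=0$ is an isolated zero of $g$. It also gives the exponents for $g$; in the degenerate case, sharpness is seen on $b=0$. By (10) and the submersion property, $f_0$ has the same exponents.

The Hessian of $g$ at $0$ is $J^TJ$, of norm at most $1$. So Lemma 3.2 gives
$$g(z^+)\le g(z)-\tfrac14|\nabla g(z)|^2$$
near $0$. Since $0$ is a strict local minimum and a fixed point, orbits starting close to it stay close. In the regular case $g$ decreases geometrically. In the degenerate case $g^{t+1}\le g^t-c\,(g^t)^{3/2}$ for some $c>0$. Hence $g^t=O(t^{-2})$ and $|z^t|=O(t^{-1/2})$.

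It remains to prove the lower bound. Let $B=I-JJ^T$ on $\operatorname{im}J$, so that $\|B\|<1$. Lemmas 3.1 and 3.2 give
$$a^+=a+O\big(|z||b|+|z|^3\big),\qquad b^+=Bb+O\big(|z||b|+|z|^3\big).\tag{11}$$
Fix $\|B\|<\kappa<\kappa_1^2<\kappa_1<1$. On a small ball, the iteration differs from $(a,b)\mapsto(a,Bb)$ by a map with arbitrarily small Lipschitz constant. Therefore:

$(*)$ If the difference of two orbits satisfies $|\Delta b|\le|\Delta a|$ at some time, it does so at all later times, and $|\Delta a^+|\ge\kappa_1|\Delta a|$.

Call an orbit *fast* if $|a^t|\le|b^t|$ for all $t$. A fast orbit is $O(\kappa^t)$. By $(*)$, two different fast orbits cannot have the same $b^0$. Their starting points thus form a null set, by Fubini's theorem.

For any other orbit, apply $(*)$ with the zero orbit. Eventually $|b^t|\le|a^t|$ and $|a^{t+1}|\ge\kappa_1|a^t|>0$. By (11), $|b^+|\le\kappa|b|+O(|a|^3)$, so $|b^t|/|a^t|^2$ stays bounded. Then (11) gives $|a^+|\ge|a|-O(|a|^3)$, that is,
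$$|a^{t+1}|^{-2}\le|a^t|^{-2}+O(1).$$
Hence $|z^t|\asymp t^{-1/2}$. Since $|\rho^t|=O(t^{-1})$, the same holds for $\|\mathcal C^t-\mathcal M\|_F$. ∎

### 3.3 The effect of regularization

Let $\Gamma(\mathbf Z)$ be $1/n$ times the sum, over $u$, of the nuclear norms of the mode-$u$ Fourier slices of $\mathcal Z_u$. It is analytic on $\mathbb M$. Its derivative at $\mathbf Z^\star$ along $(\mathcal H,\mathcal H,\mathcal H)$, for real $\mathcal H\in\mathbb K$, is
$$\Lambda(\mathcal H)=\frac1n\sum_{u,l}\operatorname{Re}\big\langle O_{u,l},\bar H_u^{(l)}\big\rangle,\tag{12}$$
where $O_{u,l}$ is the rank $r$ polar factor of $\bar M_u^{(l)}$.

**Lemma 3.3.** *Let $L=P_\Omega$. For generic $\mathcal M$, if $\mathbb K_L\ne\{0\}$, then $\Lambda$ is not identically zero on $\mathbb K_L$.*

**Proof.** The exceptional tuples form a semialgebraic set, so it suffices to show that this set has no interior point.

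Given a position $(i_1,i_2,i_3)$, multiply every row of $U_u$ except row $i_u$ by $\varepsilon\in(0,1]$. This defines a path $\mathcal M(\varepsilon)$.

Consider a nonreal $\varphi_l$. The real and imaginary parts of $\xi_{u,l}$ are independent outside a set of codimension $r-1\ge2$. When they are independent, $\mathcal G\mapsto G_u(\xi_{u,l})$ maps onto $\mathbb C^{r\times r}$. So the tuples for which a nonreal Fourier slice has rank below $r$ have real codimension at least two. For a generic tuple, none of the paths meets them.

Suppose that there is an interior point. Choose one with this property and with all entries of $\mathcal M$ nonzero. Choose $\mathcal H\in\mathbb K_L$ and a position at which $\mathcal H$ and $\mathcal M$ have the same entry $\beta\ne0$. Scale $\mathcal H$ along the corresponding path in the same way as $\mathcal M$. Then $\mathcal H(\varepsilon)$ lies in the space $\mathbb K_L$ of $\mathcal M(\varepsilon)$, so (12) vanishes for $\varepsilon$ near $1$.

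The polar factors of the nonreal slices are analytic on $(0,1]$. A real analytic matrix function on a compact interval has an analytic singular value decomposition with signed singular values [22]. So the polar factors of the real slices continue analytically from $\varepsilon=1$ as matrices of spectral norm $1$. With these continuations, the sum (12) vanishes on all of $(0,1]$.

As $\varepsilon\to0$, both $\mathcal M(\varepsilon)$ and $\mathcal H(\varepsilon)$ tend to the tensor whose only nonzero entry is $\beta$. Each nonreal term of the sum tends to $|\beta|$, and each real term is at least $-|\beta|-o(1)$. At most two of the $n>4$ slices in each mode are real, which is a contradiction. ∎

**Theorem 3.2.** *Let $L$ be regular or degenerate, and fix a small neighborhood of $\mathbf Z^\star$. For all small $\lambda>0$, model (2) has stationary points with $\mathbf Z$ in this neighborhood.*

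1. *If $L$ is regular, all of them satisfy $\|\mathcal C-\mathcal M\|_F=O(\lambda)$.*
2. *If $L=P_\Omega$ is degenerate, all of them satisfy $\|\mathcal C-\mathcal M\|_F\asymp\lambda^{1/3}$.*

**Proof.** We have $\frac12(\|X\|_F^2+\|Y\|_F^2)\ge\|XY\|_*$, with equality if $X^*X=YY^*$. Hence $f_\lambda\ge g+\lambda\Gamma$, and equality can be attained over every $\mathbf Z$. For small $\lambda$, the function $g+\lambda\Gamma$ has a local minimizer near $\mathbf Z^\star$. It lifts to a local minimizer of $f_\lambda$.

At any stationary point, $\mathcal C=\mathcal C(\mathbf Z)$ and each slice satisfies
$$\alpha_u(XY-C)Y^*+\lambda X=0,\qquad\alpha_uX^*(XY-C)+\lambda Y=0 .$$
These equations imply $X^*X=YY^*$. So the nonnegative function $f_\lambda-g-\lambda\Gamma$ vanishes there, together with its derivative. By the submersion property, $\nabla g=-\lambda\nabla\Gamma$.

Lemma 3.1 now gives $|b|+|a|^3=O(\lambda)$, which proves both upper bounds. In case 2, project the equation onto $\ker J$. By Lemmas 3.3 and 3.1,
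$$\lambda=O\big(|z||b|+|z|^3\big)=O\big(\lambda^{4/3}+|z|^3\big).$$
Thus $|z|\asymp\lambda^{1/3}$, while $|\rho|=O(\lambda^{2/3})$. ∎

**Remark 3.1.** For $k$ generic linear measurements the thresholds are exact. If $k<d_1$, then $\mathcal M$ is not an isolated solution, even within $\mathbb S_1$. If $d_1\le k<d_2$, then $L$ is degenerate, because $\dim\mathbb D=d_1$ and $\dim\mathbb K=d_2$. If $k\ge d_2$, then $L$ is regular.

## 4. Sharp thresholds for random entries

Let $n\to\infty$, with (4) and $r^2/\log n\to\infty$. A *sample of intensity $\gamma$* contains each position independently with probability $\gamma r^2/n^2$. We write w.h.p. for "with probability tending to one".

Let $\mathbf a_i,\mathbf b_j,\mathbf c_k$ be the rows of $U_1,U_2,U_3$. Then $\mathbb K$ consists of the tensors
$$\mathcal H_{ijk}=A_i(\mathbf b_j,\mathbf c_k)+B_j(\mathbf a_i,\mathbf c_k)+C_k(\mathbf a_i,\mathbf b_j),\tag{13}$$
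with one bilinear form for each of the $3n$ coordinate slices. In this section a slice $S$ means a coordinate slice, viewed as a set of positions.

For a set $F$ of positions, let $\operatorname{rk}F$ be the rank of the rows of the linear system (13) indexed by $F$. For $F\subset S$, let $\operatorname{rk}_SF$ be their rank in the $r^2$ columns belonging to $S$. By genericity all these ranks are as large as possible. So we may bound them from below by specializing the rows of the $U_u$.

### 4.1 Rank estimates

**Lemma 4.1.** *If $F\subset S$ has at most $\Delta$ positions in each fiber, then $\operatorname{rk}_SF\ge\min\{r^2,\ |F|-2r\Delta^2\}$.*

**Proof.** Take $S$ horizontal, and view $F$ as a bipartite graph on the indices $j$ and $k$. We greedily form up to $r$ disjoint groups of nonisolated indices $j$. Within a group the neighborhoods must be disjoint. A group is complete once it has at least $r$ neighbors, so it carries fewer than $r+\Delta$ edges.

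The indices $j$ adjacent to the neighbors of an incomplete group carry at most $r\Delta^2$ edges. Hence, if the process stops with $h<r$ complete groups, then
$$|F|\le h(r+\Delta)+r\Delta^2\le hr+2r\Delta^2 .$$
Set $\mathbf b_j$ equal to the $i$th unit vector on the $i$th group, and keep the $\mathbf c_k$ generic. Each complete group then contributes $r$ to the rank. ∎

We use this with $\Delta=\lfloor r^{1/3}\rfloor$, so that $2r\Delta^2=o(r^2)$. At bounded intensity, a given fiber contains more than $\Delta$ sampled positions with probability at most $O(r^2/n)^{\Delta+1}/(\Delta+1)!$. This is smaller than any power of $1/n$, as one sees by treating $r^2\le\sqrt n$ and $r^2>\sqrt n$ separately.

The next proof compares the rank lost by deleting a slice with the rank lost by deleting an entry. It is inspired by Villányi's rank contributions [18] and by the Aizenman–Sims–Starr scheme used in [19].

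**Lemma 4.2.** *For a sample $\Omega$ of intensity $3$, we have $\mathbb E[d_2-\operatorname{rk}\Omega]=o(nr^2)$.*

**Proof.** Fix $\varepsilon>0$ and let $s\in[\varepsilon,1]$. Independently, keep each slice with probability $s$ and take a sample of intensity $3/s^2$. Let $\Omega_s$ consist of the sampled positions whose three slices are kept. Put $\phi(s)=\mathbb E\operatorname{rk}\Omega_s$. Note that $\mathbb E|\Omega_s|=3snr^2$.

Let $I$ be the set of positions whose deletion lowers the rank of $\Omega_s$. Differentiating the product measure gives
$$s\phi'(s)=\mathbb E\Big[\sum_S\big(\operatorname{rk}\Omega_s-\operatorname{rk}(\Omega_s\setminus S)\big)-2|I|\Big].$$
The rows in $I$ take part in no linear dependence, and the rows outside $S$ vanish in the columns of $S$. Therefore
$$\operatorname{rk}\Omega_s-\operatorname{rk}(\Omega_s\setminus S)\ge|I\cap S|+\operatorname{rk}_S\big((\Omega_s\setminus I)\cap S\big).$$

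By Chernoff's inequality, each slice contains at most $(3+o(1))r^2$ positions of $\Omega_s$. This and the fiber bound fail with probability smaller than any power of $1/n$, uniformly in $s$. When both hold, Lemma 4.1 gives $\operatorname{rk}_SF\ge|F|/3-o(r^2)$ for all $F\subset\Omega_s\cap S$. Each position lies in three slices, so
$$s\phi'(s)\ge\mathbb E\big[3|I|+|\Omega_s\setminus I|-2|I|\big]-o(nr^2)=3snr^2-o(nr^2).$$
Integration gives $\phi(1)\ge3(1-\varepsilon)nr^2-o(nr^2)$. Since $d_2\le3nr^2$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

The first step of the next proof is a robustness property of the kind known for product codes [20].

**Lemma 4.3.** *For each $\gamma>1$ there is $\delta>0$ with the following property. For a sample $\Omega$ of intensity $\gamma$, w.h.p. every nonzero $\mathcal H\in\mathbb K$ vanishing on $\Omega$ has at least $\delta n^3$ nonzero entries.*

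**Proof.** Let $\delta\le1/100$, and let $\mathcal H\in\mathbb K$ have fewer than $\delta n^3$ nonzero entries. We first show that $\mathcal H$ has a representation (13) with at most $30\delta n$ nonzero forms.

Delete the slices containing at least $n^2/10$ nonzero entries. There are at most $10\delta n$ of them in each mode. What remains is a box with sides $n_1,n_2,n_3\ge0.9n$. In each of its slices, the density of nonzero entries is at most $1/8$.

Color the indices of the box independently and uniformly with $r$ colors. This divides the box into $r^3$ cells. Apply Chernoff's inequality to the sizes of the color classes, to the number of nonzero entries of each color in each fiber, and to the sums of the fiber counts over each color class within a slice. There are polynomially many events and $n/r\ge\sqrt n$. So for large $n$ there is a coloring in which all cells are nonempty and every slice of every cell has density less than $1/2$.

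Specialize each of $\mathbf a_i,\mathbf b_j,\mathbf c_k$ to the unit vector of its color. On each cell, (13) becomes $x_i+y_j+z_k$, with separate unknowns for different cells. Any two parallel slices of a cell contain zeros of $\mathcal H$ in a common location. So an additive function vanishing at the zeros of $\mathcal H$ in a cell vanishes on the whole cell. Summing over the cells, the set of zeros of $\mathcal H$ in the box has rank at least
$$r^2(n_1+n_2+n_3)-2r^3 .$$
This is the dimension of the restriction of $\mathbb K$ to the box. Hence $\mathcal H$ vanishes on the box.

By the same dimension count, the representations of zero on the box are exactly
$$A_i=\Theta_1(\mathbf a_i,\cdot,\cdot),\qquad B_j=\Theta_2(\cdot,\mathbf b_j,\cdot),\qquad C_k=\Theta_3(\cdot,\cdot,\mathbf c_k),$$
with trilinear forms satisfying $\Theta_1+\Theta_2+\Theta_3=0$. They extend to representations of zero on $[n]^3$. After subtracting one of them, only the deleted slices carry nonzero forms.

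Now fix $1<\gamma'<\gamma$, and choose $\delta$ so that also $(1-30\delta)^2\gamma>\gamma'$. Consider a family of $h$ slices, where $1\le h\le30\delta n$. For each member, count the sampled positions that lie in it and in no other member. These counts are independent binomial variables with mean at least $(1-30\delta)^2\gamma r^2$. So all of them are below $\gamma'r^2$ with probability at most $e^{-chr^2}$, for some $c>0$.

There are at most $(3n)^h$ such families. Hence w.h.p. each of them has a member whose count is at least $\gamma'r^2$. Apply this to the family of slices with nonzero forms. If $\mathcal H$ vanishes on $\Omega$, Lemma 4.1 shows that the form of that member is zero. So the family is empty, and $\mathcal H=0$. ∎

### 4.2 The two thresholds

We use two published results.

- Any $N$ polynomials of degree at most $3$ in $d$ variables have at most $\binom{3N+d}{d}$ zero patterns [23]. Hence the supports of a family of tensors parametrized by such polynomials have VC dimension $O(d)$.
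- Fix $\delta>0$ and let $k/d\to\infty$, with $d\ge1$. In a set system of VC dimension $O(d)$, w.h.p. $k$ independent uniform points meet every member of density at least $\delta$ [24].

Together they give the following fact.

$(**)$ Let a family of tensors be parametrized by polynomials of degree at most $3$ in $o(nr^2)$ variables. Then w.h.p. an independent sample of fixed positive intensity meets the support of every member with at least $\delta n^3$ nonzero entries.

**Theorem 4.1.** *Let $\mathcal M$ be generic, and let $\Omega$ be a sample of fixed intensity $\gamma$. The following hold w.h.p.*

1. *If $\gamma<1$, there is a real line through $\mathcal M$ consisting of tensors in $\mathbb V$ that agree with $\mathcal M$ on $\Omega$.*
2. *If $1<\gamma<3$, then $P_\Omega$ is degenerate.*
3. *If $\gamma>3$, then $P_\Omega$ is regular.*

**Proof.** W.h.p. $|\Omega|=(\gamma+o(1))nr^2$. Part 1 follows because $\mathcal M+\mathbb K_1\subset\mathbb V$ and $\dim\mathbb K_1=nr^2$.

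For the other parts, we may assume that $\Omega$ contains independent samples $\Omega'$ and $\Omega''$ of intensities $\gamma'$ and $\gamma-\gamma'$, where $1<\gamma'<\gamma$. By Lemma 4.3, w.h.p. every nonzero element of $\mathbb K\cap\ker P_{\Omega'}$ has at least $\delta n^3$ nonzero entries.

For part 2, Chernoff's inequality and Lemma 4.1 give $\operatorname{rk}_S(\Omega'\cap S)=r^2$ for every slice. Thus $P_{\Omega'}$ is injective on each $\mathbb K_u$, and
$$\dim(\mathbb D_u\cap\ker P_{\Omega'})\le d_1-nr^2\le2nr,\qquad u\le3 .$$
The set $\mathbb D_4$ has a parametrization of degree $3$ in $d_0+3m=O(nr)$ variables. Applying $(**)$ to $\Omega''$ and these four families gives $\mathbb D\cap\ker P_\Omega=\{0\}$. On the other hand, $|\Omega|<d_2=(3-o(1))nr^2$, so $\mathbb K\cap\ker P_\Omega$ contains a nonzero real tensor.

For part 3, take $\gamma'=3$. By Lemma 4.2 and Markov's inequality, w.h.p. the space $\mathbb K\cap\ker P_{\Omega'}$ has dimension $o(nr^2)$. Applying $(**)$ to it gives $\mathbb K\cap\ker P_\Omega=\{0\}$. ∎

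## 5. Conclusion

Under (4), we described all tensors of multi-tubal rank $(r,r,r)$ near a generic tensor of Tucker rank $(r,r,r)$. The bound (1) accounts for three branches, and there is exactly one more. Because the branches cross, the factorization model identifies the tensor locally from one third of the entries that it needs for linear convergence. Between the two thresholds we found the exact KL exponent, the exact order of convergence and the exact order of the regularization bias. The classification of the branches for $n<2r^2-r-1$, where further ones appear, remains open.
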